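# How Wrong Is Worth Correcting? Universal Computation in the Three-Armed Teacher–Learner Bandit

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the ad hoc teamwork model of Stone and Kraus, an informed teacher can give up some payoff to show a greedy teammate one more sample of the better of its two arms. We ask how this decision depends on the size of the teammate's error. We prove that the dependence can carry out any computation. For every program there is a three-armed bandit, with finitely many possible payoffs, whose optimal actions at evenly spaced error sizes spell out the program's output. Consequently, there is a single fixed bandit for which finding the optimal action is EXPTIME-complete, and one for which the validity of simple "never teach" rules is undecidable. A separate construction shows that when the distributions are part of the input, the decision is PSPACE-complete even if the number of rounds is written in unary.

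**Categories and Subject Descriptors:** I.2.11 [Artificial Intelligence]: Multiagent systems; F.1.3 [Computation by Abstract Devices]: Complexity Measures and Classes

**General Terms:** Theory, Algorithms

**Keywords:** Ad hoc teams, teaching, bandits, undecidability

## 1. INTRODUCTION

Two robots take turns harvesting on an apple farm. The older one can reach two orchards, and it heads for whichever has the better average in the farm's log. Nobody can change its software. The newer one knows the true yield distributions, and it can also reach a third orchard that is richer than the other two.

One morning the new robot reads the log. The first two orchards have been visited many times, about equally often, and by bad luck the poorer one is ahead by $d$ apples. The new robot could skip the rich orchard and visit the underrated one, hoping to set the log straight sooner. For which values of $d$ should it do so?

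The farmer expects a short answer. Perhaps small errors mend themselves and large ones cost too much to mend, so that the robot should intervene when $d$ lies between two thresholds. At worst, since apples come in whole numbers, the answer might be periodic in $d$.

This farm is an instance of the teacher–learner bandit of Stone and Kraus [15]. They ruled out several actions for all payoff distributions and gave a dynamic program for discrete ones. They also observed numerically that the optimal action is sensitive to the parameters. We ask what shapes the set of teaching states can take, and we show that the farmer cannot have a short answer.

- **The optimal policy can run any program.** Along an arithmetic progression of values of $d$, the choice to teach can reproduce the output of any given machine (Theorem 5.1).
- **One bandit is already intractable.** For one fixed set of arms, finding the optimal action is EXPTIME-complete. For another, it is undecidable whether the teacher should ever teach on a given progression (Corollary 5.5).
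- **Short horizons do not help.** The dynamic program of [15] is polynomial in the number of rounds, with an exponent that grows with the number of possible payoffs. No algorithm is polynomial in both the number of rounds and the description of the arms, unless P = PSPACE (Theorem 4.2).
- **Every finite pattern in the horizon occurs.** Stone and Kraus looked for regularities in the optimal action as the number of rounds varies, and found that it is not monotone. In fact every finite sequence of teaching and not teaching is possible (Theorem 3.2).

All four results hold in the original model, with three arms and an exactly greedy learner.

Section 2 recalls the model. Section 3 reduces it, for suitable logs, to a game on one integer. Sections 4 and 5 treat short and long horizons. Section 6 discusses related work, and Section 7 concludes.

## 2. FORMALISM

There are three arms, Arm$_*$, Arm$_1$ and Arm$_2$, with means $\mu_*>\mu_1>\mu_2$. All pulls are independent and are seen by both agents. In each of $r$ rounds the *teacher*, who knows the distributions, pulls any arm. The *learner* then pulls whichever of Arm$_1$ and Arm$_2$ has the higher sample average. The teacher maximizes the expected sum of both agents' payoffs, and it *teaches* when it pulls Arm$_1$.

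Our notation is as follows.

- The *record* consists of the pull counts $n_i$ and total payoffs $m_i$ for $i=1,2$. We write $\bar x_i=m_i/n_i$.
- The *lead* of the worse arm is $d=m_2-m_1$.
- Arm$_1$ pays $X$ and Arm$_2$ pays $-Y$. Both variables take finitely many integer values with rational probabilities. A pull of these arms lowers the lead by $X$ or $Y$, respectively.
- The *price* of teaching is $c=(\mu_*-\mu_1)/(\mu_1-\mu_2)$.
- $a^+=\max(a,0)$, applied to vectors entry by entry.

Any $X$, $Y$ and $c>0$ with $\mathbb EX+\mathbb EY>0$ define a bandit, since we may let Arm$_*$ pay the constant $\mu_*$. Adding a constant to all past and future payoffs changes no decision, so negative payoffs are only a convenience.

We use two results of Stone and Kraus [15, Theorems 3.1 and 3.2] (see also [14]). Pulling Arm$_2$ is never optimal for the teacher, and pulling Arm$_*$ is optimal whenever $\bar x_1>\bar x_2$.

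The problem TEACH takes a bandit, a record and $r$, and asks whether teaching is the unique optimal first action. Numbers are written in binary unless stated otherwise. If $|X|,|Y|\le V$, then $O(r^5V^2)$ states are reachable, and their values have bit length polynomial in $r$ and the input size. Backward induction therefore places TEACH in EXPTIME. When $r$ is in unary, depth-first evaluation of the game tree places it in PSPACE.

## 3. INTEGER-VALUED ARMS

### 3.1 For an experienced learner, only the lead matters

Let $W=\max(1,\max|Y|)$ and $L=2rW+|d|+1$. The *standard record* for $(d,r)$ is
$$n_1=4L^2,\qquad n_2=4L^2+L,\qquad m_1=-L-d,\qquad m_2=-L .$$

**Lemma 3.1.** *For $r$ rounds from the standard record, whatever the teacher does, the learner strictly prefers Arm$_2$ when the current lead is nonnegative, and strictly prefers Arm$_1$ otherwise.*

**Proof.** Throughout these rounds, $-2L<m_2<0$, $0<n_2-n_1<2L$ and $n_2>4L^2$. The difference $\bar x_2-\bar x_1$ has the sign of
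$$(m_2-m_1)n_2+|m_2|(n_2-n_1).$$
The second term lies strictly between $0$ and $n_2$, and the lead is an integer. □

Now charge $1$ for each pull of Arm$_2$ by the learner. Charge $c$ for each pull of Arm$_1$ by the teacher, and $c+1$ for each of its pulls of Arm$_2$. The team's expected payoff is $r(\mu_*+\mu_1)$ minus $\mu_1-\mu_2$ times the expected cost.

Let $C_r(d)$ and $U_r(d)$ be the optimal expected costs at the teacher's turn and at the learner's turn, when the learner has $r$ turns left. Then $C_0=U_0=0$, and the two cited results give
$$
U_r(d)=\begin{cases}1+\mathbb E\,C_{r-1}(d-Y),&d\ge0,\\ \mathbb E\,C_{r-1}(d-X),&d<0,\end{cases}
\qquad
C_r(d)=U_r(d)-\mathbf 1_{d\ge0}\,g_r(d)^+, \tag{1}
$$
where
$$g_r(d)=U_r(d)-\mathbb E\,U_r(d-X)-c \tag{2}$$
is the *advantage* of teaching. For $d\ge0$, the unique optimal action is Arm$_1$ if $g_r(d)>0$, and Arm$_*$ if $g_r(d)<0$.

We want our records to be *feasible*, meaning that each $m_i$ is a sum of $n_i$ possible payoffs. A standard record with $d\ge0$ is feasible whenever $X$ can equal $0$ and $-1$, and $Y$ can equal $0$ and $1$. The arms in Section 5 have this property.

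For Theorems 3.2 and 4.2, we obtain feasibility by mixing in these values with a small probability $\xi$, keeping $c$ fixed. By coupling, this changes the expected cost of each policy by at most $2r^2(c+2)\xi$. A $\xi$ of polynomial bit length therefore preserves any advantage that is at worst exponentially small.

### 3.2 Any finite pattern in $r$ can occur

**Theorem 3.2.** *For any $b_1,\dots,b_R\in\{-1,+1\}$, there are a bandit and a record such that, for each $r\le R$, the unique optimal action is Arm$_1$ if $b_r=+1$ and Arm$_*$ if $b_r=-1$.*

**Proof.** Let $d=10R$, and use the standard record for $(d,R)$. Fix a small rational $\zeta>0$, and distribute $Y$ as follows.

- It equals $2$ with probability $1/2$.
- For $1\le i<R$, it equals $d-2(i-1)+\mathbf 1_{b_{i+1}=-1}$ with probability $\zeta10^i2^{i-1}/i$.
- It equals $2d$ otherwise.

Let $S_i$ be a sum of $i$ independent copies of $Y$. For $1\le i<R$, this sum lies in $\{d,d+1\}$ exactly when it consists of $i-1$ twos and the $i$th value of the second kind. Hence
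$$\Pr(S_i=d)-\Pr(S_i=d+1)=b_{i+1}10^i\zeta .$$

Let $X$ equal $1$, $-1$ and $2d$ with probabilities $\kappa$, $\kappa$ and $2\zeta\kappa$, and equal $0$ otherwise. Let $c=(2-b_1)\zeta\kappa$. As $\kappa\to0$, equation (1) gives $U_r(e)\to\sum_{i=0}^{r-1}\Pr(S_i\le e)$ for every $e$. By (2),
$$\frac{g_r(d)}{\zeta\kappa}\ \longrightarrow\ b_1+\sum_{i=1}^{r-1}\bigl(b_{i+1}10^i+2\Pr(S_i\le d)\bigr).$$
The term $b_r10^{r-1}$ outweighs all the others together, so any sufficiently small $\kappa$ works. □

## 4. FEW ROUNDS LEFT

In this section we make the teacher evaluate a quantified formula. It will face a stopping problem, whose values are built from sums and positive parts. These operations can compute AND, and they can compute OR when at most one input is true. We begin with a formula that needs nothing more.

### 4.1 Unambiguous formulas are hard

Consider formulas
$$\mathsf Q_kx_k\cdots \mathsf Q_1x_1:\quad \sum_{j=1}^k a_jx_j=T, \tag{3}$$
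with integers $a_j$ and $T$, variables in $\{0,1\}$, and $\mathsf Q_j\in\{\exists,\forall\}$. Call such a formula *unambiguous* if, for every existential variable and every assignment to the variables before it, at most one of its values makes the rest true.

**Lemma 4.1.** *Deciding the truth of unambiguous formulas (3) is PSPACE-hard.*

**Proof.** We use Savitch's recursion [12]. Take a deterministic polynomial-space machine with a total successor map and a unique, absorbing accepting configuration. Let $R_i(a,b)$ say that $2^i$ steps lead from configuration $a$ to $b$. Then $R_i(a,b)$ holds exactly when there exists $m$ such that $R_{i-1}$ holds for both pairs $(a,m)$ and $(m,b)$. One universal bit selects the pair. By determinism, at most one $m$ works.

Unrolling the recursion gives an unambiguous quantifier prefix followed by a polynomial-size NAND circuit. For each gate with inputs $x,y$, append existential bits $z,s$ and the equation $x+y+2z-s=2$. This equation has exactly one solution, in which $z$ is the gate's output. Also require the output of the circuit to equal $1$.

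The two sides of each equation always differ by at most $3$. Adding the equations with distinct powers of $10$ as weights therefore gives one equivalent equation. □

### 4.2 Teaching is PSPACE-complete

**Theorem 4.2.** *TEACH is PSPACE-complete when $r$ is written in unary.*

**Proof.** Membership was noted in Section 2. For hardness, take an unambiguous formula (3), and put
$$r=k+1,\qquad \omega_j=j(j+1)/2,\qquad 1/\varepsilon=6\cdot5^k\bigl(4+(4k+1)^k\bigr).$$
All numbers below have polynomial bit length.

*Cards.* Each pull of Arm$_2$ draws a card. For $1\le j\le k$ and $x\in\{0,1\}$, the card $(j,x)$ has *rank* $j$ and probability $2\varepsilon^j$. It stands for the assignment $x_j=x$. The remaining probability goes to a blank card with rank and score $0$.

Let $N=|T|+k\max_j|a_j|+1$. The score of $(j,x)$ is
$$a_jx+N(k+1)^j+N(k+1)^{k+1}j,$$
and the target score is
$$\sigma=T+N\sum_{j=1}^k(k+1)^j+N(k+1)^{k+1}\omega_k .$$
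The *shortfall* $s$ of a hand is $\sigma$ minus its total score. For a hand of $k$ cards there are no carries between the three parts of the score, so:

- $s=0$ exactly when each rank $1,\dots,k$ occurs once and the resulting assignment satisfies the equation in (3);
- $s<0$ only if the ranks sum to at least $\omega_k$.

*Jumps.* Let $\tau_j=1$ if $\mathsf Q_j=\exists$, and $\tau_j=3$ if $\mathsf Q_j=\forall$. Put
$$c_j=\tau_j\varepsilon^{\omega_j}\ \ (1\le j\le k),\qquad \kappa=c_1,\qquad c_0=2\kappa,\qquad c=3\kappa .$$
Define a random $J\in\{0,\dots,k+1\}$ by $\Pr(J>0)=\kappa$ and $\Pr(J>j)=c_{j-1}-c_j$ for $1\le j\le k$. These numbers are positive and nonincreasing, so $J$ exists. Telescoping gives
$$c-\mathbb E\min(J,j+1)=c_j>0\qquad(0\le j\le k). \tag{4}$$

*The arms.* Let $B$ be an integer exceeding $|(k+2)s+k-u|$ for all hands of at most $k+1$ cards and all $0\le u\le 2k+2$. Let $A=(2k+3)B$. Set
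$$Y=A+(k+2)\cdot\text{score},\qquad X=\begin{cases}1,&J=0\ \text{(a unit step)},\\ JA-B,&J>0\ \text{(a jump)}.\end{cases}$$
Both variables are positive, so no further cost arises once the lead is negative.

Start at $d=kA+(k+2)\sigma+k$. Define the *clock* $j$ to be $k$, minus the number of cards drawn, minus the sum of all $J$ drawn. After $u$ unit steps, the lead is
$$jA+(\text{number of jumps})\,B+(k+2)s+k-u .$$

*After a jump,* the lead is nonnegative exactly when $j\ge0$. By induction on $j$, the optimal remaining cost at clock $j\ge0$ is then $j+1$. Indeed, not teaching achieves this, while teaching costs $c+\mathbb E(j+1-J)^+=j+1+c_j$ by (4).

*If no jump occurs,* the learner pulls Arm$_2$ in each of the first $k$ rounds. In the last round it pulls Arm$_1$ exactly when either $s<0$, or $s=0$ and the teacher has taught in all $k+1$ rounds.

*The recursion.* Consider a teacher's turn at clock $j$ before any jump, so that the hand holds $k-j$ cards. Let $F_j$ be the probability that $s<0$ after $j$ more cards. Define the following functions of the hand, where the expectation is over the next card:
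$$\hat D_0=\mathbf 1_{s=0},\qquad Z_j=(1-\kappa)\hat D_j-\kappa F_j-c_j,\qquad D_j=Z_j^+,\qquad \hat D_{j+1}=\mathbb E D_j .$$
Call $j+1$ minus the expected remaining cost the *saving*. We claim that the optimal saving is $F_j$ if the teacher has already skipped a round, and $F_j+D_j$ otherwise.

This follows by induction on $j$. Pulling Arm$_*$ saves $F_j$. By (4), teaching saves $(1-\kappa)F_j-c_j<F_j$ if a round has been skipped, and $(1-\kappa)(F_j+\hat D_j)-c_j=F_j+Z_j$ otherwise. In particular, the initial advantage is $g_r(d)=Z_k$.

*The recursion evaluates the formula.* Call a hand of $k-j$ cards *proper* if its ranks are exactly $j+1,\dots,k$. Such a hand assigns the outer variables. Let $v\in\{0,1\}$ be the truth value of the remaining formula. We prove by induction on $j$ that
$$D_j=0\ \text{ for improper hands},\qquad |\varepsilon^{-\omega_j}D_j-v|\le\tfrac12\,5^{j-k}\ \text{ for proper hands}. \tag{5}$$

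Base case: $D_0=(1-3\kappa)\mathbf 1_{s=0}$, and $3\kappa\le\frac12 5^{-k}$.

Inductive step, improper hand: At most one rank can make the hand proper, and that rank exceeds $j$. Therefore
$$\hat D_j\le4\varepsilon^{j+1}\cdot\tfrac32\varepsilon^{\omega_{j-1}}<c_j,$$
and $D_j=0$.

Inductive step, proper hand: Only the two cards of rank $j$ keep the hand proper. Let them lead to truth values $v'$ and $v''$. Since $\mathbb E\,\varepsilon^{-\mathrm{rank}}\le 4k+1$, Markov's inequality gives
$$F_j\le\Pr(\text{the next $j$ ranks sum to at least }\omega_j)\le(4k+1)^k\varepsilon^{\omega_j}.$$
Using (5) for $j-1$ and $\kappa\le3\varepsilon$, we obtain
$$\bigl|\varepsilon^{-\omega_j}Z_j-(2v'+2v''-\tau_j)\bigr|\le 2\cdot5^{j-1-k}+4\kappa+(4k+1)^k\kappa\le\tfrac12\,5^{j-k}. \tag{6}$$
The integer $2v'+2v''-\tau_j$ equals $1$ if $v=1$, and is at most $-1$ if $v=0$. For an existential quantifier this uses unambiguity. Taking positive parts proves (5).

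The empty hand is proper. By (6), $g_r(d)\ge\varepsilon^{\omega_k}/2$ if the formula is true, and $g_r(d)\le-\varepsilon^{\omega_k}/2$ if it is false. □

## 5. MANY ROUNDS LEFT

We now fix the arms and vary the lead. A *machine* has a finite control and several binary stacks, each initially holding infinitely many zeros. At each step, its state and top symbols select a rule. The rule changes the state, pushes, pops or keeps each stack, and prints $+1$ or $-1$. The machine never stops. Such machines simulate multitape Turing machines with constant slowdown.

**Theorem 5.1.** *Given a machine that prints $b_1,b_2,\dots$, one can compute a bandit and positive integers $\alpha,\beta,\rho$ with the following property. For every $n\ge1$, let $d=\alpha+\beta n$ and $r\ge\rho(d+1)$. Then the unique optimal action at the standard record for $(d,r)$ is Arm$_1$ if $b_n=+1$, and Arm$_*$ if $b_n=-1$. Moreover, Arm$_2$ has only four possible payoffs.*

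The idea is that a profitable chance to teach at one lead changes the advantage of teaching at other leads. Arm$_1$'s distribution determines the sign and size of this effect at each distance. We choose it so that certain leads behave as the neurons of a network.

### 5.1 From a machine to a network

The following lemma is a version of the construction of Siegelmann and Sontag [13].

**Lemma 5.2.** *One can compute an index $o$ and a rational $q\times q$ matrix $M$, whose diagonal and columns $2$ and $3$ are zero, with the following properties. Let $x(0)=(1,0,\dots,0)$ and $x(t+1)=(Mx(t))^+$. Then:*

*(a) for $t\ge1$, the vector $x(t)$ lies in $[0,2]^q$ and has at least three entries equal to $1$;*

*(b) $(Mx(4n))_o=b_n$ for all $n\ge1$.*

**Proof.** Encode a stack $\sigma_1\sigma_2\cdots$ by $\nu=\sum_i(2\sigma_i+1)4^{-i}\in[\frac13,1]$. Its top symbol is $(4\nu-2)^+-(4\nu-3)^+$. Pushing $\sigma$ gives $(\nu+2\sigma+1)/4$, and popping $\sigma$ gives $4\nu-2\sigma-1$.

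Use four layers in a cycle, each reading the previous one. Each layer has three unit neurons, which copy a unit neuron of the previous layer and supply constants to the next.

1. Layer 1 holds the stack values and an indicator for each control state.
2. Layer 2 copies these, and computes $(4\nu-2)^+$ and $(4\nu-3)^+$ for each stack.
3. Layer 3 copies the stacks and computes an indicator $\chi$ for each rule. A conjunction of $\ell$ bits is the positive part of their sum minus $(\ell-1)$.
4. Layer 4 copies each $\chi$. For each rule and stack it also computes $(\nu'+3\chi-3)^+$, where $\nu'$ is the rule's affine update of that stack. This equals $\chi\nu'$, since $\nu'\le3$ always and $\nu'\ge0$ when $\chi=1$.

Summing over the rules gives the next contents of layer 1. Neuron $o$ has no outgoing weights, and reads the sum of the layer-4 indicators weighted by the symbols that their rules print. Neurons $1,2,3$ have no inputs. Neuron 1 loads the initial configuration and the units into layer 1, while neurons 2 and 3 have no outputs. Exactly one layer is active at each time $t\ge1$, and (a) and (b) follow. □

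### 5.2 From a network to the arms

Let $1/\varepsilon$ be an integer that is at least $300$ and at least every $|M_{il}|$. Define $P(z)=\mathbb Ez^Y=\sum_y P_yz^y$ by
$$1-P(z)=\varepsilon^3(1-z)(1+\varepsilon z)(1-\varepsilon/z).$$
Explicitly,
$$P_{-1}=P_2=\varepsilon^4,\qquad P_1=\varepsilon^3(1-\varepsilon-\varepsilon^2),\qquad P_0=1-\varepsilon^3(1+\varepsilon-\varepsilon^2).$$
Put $p=\sum_{y\ne0}P_y\varepsilon^{-y}$, so that $0<p\le2\varepsilon^2$.

Let $s_i=4^i$ for $1\le i\le q$, and let $w=4^{q+1}$. We classify the *offsets* $j=0,\dots,6w$ and assign each a number $h_j$.

| Type | Offset $j$ | $h_j$ |
|---|---|---|
| inner | $s_i-s_l$, with $i>l$ | $-p/P_0$ |
| seed | $2w+s_i$, with $i\le3$ | $-2\varepsilon$ |
| wire | $4w+s_i-s_l$ | $-(p+\varepsilon^3M_{il})/P_0$ |
| ordinary | all others | $1$ |

Set $h_j=0$ outside this range. The table is consistent, because the nonzero differences $s_i-s_l$ are distinct and $M$ has zero diagonal. All non-ordinary offsets are multiples of $4$ in $[4,5w]$. At inner and wire offsets, $|h_j|\le4\varepsilon^2$.

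Let $H(z)=\sum_jh_j\varepsilon^jz^j$. Define $Q(z)=\mathbb Ez^X$ and the price by
$$1-Q(z)=H(z)\bigl(1-P(z)\bigr),\qquad c=H(1). \tag{7}$$

We check that $Q$ is a probability distribution. Put $a_j=\varepsilon^j(h_j+h_{j-1})$. For $0\le j\le6w+1$, the factor in parentheses lies in $[\frac12,2]$, so $a_j>0$ and $a_{j+1}\le4\varepsilon a_j$. The coefficient of $z^j$ in $Q$ is
$$\mathbf 1_{j=0}+\varepsilon^3\bigl(a_{j-1}-(1+\varepsilon)a_j+\varepsilon a_{j+1}\bigr).$$
This is positive for $-1\le j\le 6w+2$ and zero otherwise, and $Q(1)=1$.

Since $h_0=h_1=1$ and all $|h_j|\le1$, we have $H\ge1$ on $[0,1]$. Thus $c>0$ and $\mathbb EX=c\,\mathbb EY>0$, so we have defined a bandit. We also have
$$P(\varepsilon)=Q(\varepsilon)=1,\qquad Q(\tfrac12)\le P(\tfrac12)\le\gamma:=1-\varepsilon^3/3. \tag{8}$$

### 5.3 The advantage obeys a recurrence

Define
$$k_j=\sum_yP_y\varepsilon^{-y}h_{j-y},\qquad f(u)=-\sum_{j\ge u}h_j\varepsilon^{j-u}\quad(u\ge1).$$
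Note that $H(z)P(z)=\sum_jk_j\varepsilon^jz^j$.

**Lemma 5.3.** *The limit $g(d)=\lim_r g_r(d)$ exists, and*
$$|g(d)-g_r(d)|\le 2^d\gamma^r/(1-\gamma). \tag{9}$$
*Put $y(u)=\varepsilon^{-u}g(u-1)$ for $u\ge1$, and $y(u)=0$ for $u\le0$. Then*
$$y(u)=f(u)-\sum_jk_j\,y(u-j)^+\qquad(u\ge1). \tag{10}$$

**Proof.** By (8), each pull of Arm$_1$ or Arm$_2$ multiplies the expectation of $2^{\text{lead}}$ by at most $\gamma$. Starting from lead $d$ under any policy, the learner therefore pulls Arm$_2$ at its $(i+1)$st turn with probability at most $2^d\gamma^i$.

Costs are nonnegative, so $U_r(d)$ is nondecreasing in $r$. Let $U(d)$ be its limit. The teacher may play optimally for $r$ rounds and never teach afterwards, so
$$0\le U(d)-U_r(d)\le2^d\gamma^r/(1-\gamma).$$
By (8), the same bounds hold for $\mathbb E[U(d-X)-U_r(d-X)]$. This gives (9). The limits $U$, $C$ and $g$ satisfy (1) and (2) without subscripts.

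Next we solve for negative leads. For $d\le0$, let $\psi(d)=C(d)-\varepsilon^{-d}C(0)$. Then $\psi(0)=0$. Since $X\ge-1$ and $Q(\varepsilon)=1$, we have $\psi(d)=\mathbb E\psi(d-X)$ for $d<0$. The quantity $\sup_{d\le0}2^{-d}|\psi(d)|$ is finite by the bound above with $r=0$. By (8), it is at most $\gamma$ times itself. Hence $\psi=0$.

Since $Y\ge-1$ and $P(\varepsilon)=1$, it follows that $\mathbb EC(d-Y)=C(d)=U(d)$ for $d<0$. Therefore
$$U(d)=\mathbf 1_{d\ge0}+\mathbb EC(d-Y)\qquad\text{for every integer }d.$$

Let $z$ act on sequences by $(zF)(d)=F(d-1)$, and put $G(d)=U(d)-C(d)=\mathbf 1_{d\ge0}\,g(d)^+$. The last equation reads $(1-P)U=\mathbf 1_{\ge0}-PG$. By (2) and (7),
$$g=(1-Q)U-c=H\mathbf 1_{\ge0}-H(1)-HPG .$$
All these operators are finite sums of shifts. Evaluating at $d=u-1$ and dividing by $\varepsilon^u$ gives (10). □

We record what we need about the coefficients. If $j$ is a non-ordinary offset, then $j-2$, $j-1$ and $j+1$ are ordinary. Hence $k_j=P_0h_j+p$, and $f(j)$ is within $2\varepsilon^2$ of $-h_j-\varepsilon$. If $j$ is ordinary, then $k_j\ge P_0-2\varepsilon p$, and $f(j)\le-1+2\varepsilon$ when $j\ge1$. This gives the following facts.

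- **(K1)** $k_j=0$ at inner offsets and outside $[-1,6w+2]$. At the wire offset $4w+s_i-s_l$, we have $k_j=-\varepsilon^3M_{il}$.
- **(K2)** $k_j\ge\frac12$ at ordinary offsets, and $k_0\le1$. Every $k_j$ is at least $-2\varepsilon$, and $k_j<0$ only at seeds and wires.
- **(F)** $f(u)\in[0.9\varepsilon,1.1\varepsilon]$ at the three seeds. Elsewhere $f(u)\le0$, and $f(u)=0$ for $u>6w$.

### 5.4 The recurrence runs the network

The *site* of neuron $i$ at time $t\ge0$ is the position
$$u(t,i)=2w+4wt+s_i .$$
The sites with a common $t$ form *block* $t$.

Put $\lambda=f(2w+s_1)/(1+k_0)$ and $\eta=\varepsilon^3/(1+k_0)$. For $i=2,3$, redefine $x_i(0)$ to be $f(2w+s_i)/f(2w+s_1)$. This changes no later $x(t)$, because columns 2 and 3 of $M$ vanish. Now every $x(t)$, including $x(0)$, lies in $[0,2]^q$ and has at least three entries that are at least $\frac12$.

**Lemma 5.4.** *At every site, $y(u(t,i))^+=\lambda\eta^tx_i(t)$. At every other position, $y(u)\le0$.*

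**Proof.** First, $y(u)\le0$ whenever $4\nmid u$. Indeed, let $u$ be the least counterexample. Then $f(u)\le0$. Every negative $k_j$ has $j$ a positive multiple of $4$, and $y(u-j)^+=0$ for those $j$. So (10) gives $y(u)\le0$, a contradiction.

At a multiple $u$ of $4$, the term $j=-1$ therefore drops out of (10), leaving
$$y(u)+k_0\,y(u)^+=f(u)-\sum_{j\ge1}k_j\,y(u-j)^+ . \tag{11}$$
Thus $y(u)$ has the sign of the right side, and $y(u)^+$ is the positive part of the right side divided by $1+k_0$. We use induction on $u$. By the inductive hypothesis, only sites contribute to the sum.

*Case 1: $u=u(0,i)$.* Earlier sites are at inner offsets, so the right side of (11) is $f(u)$. The claim follows from (F).

*Case 2: $u=u(t+1,i)$.* Here $u>6w$, so $f(u)=0$. Earlier sites of the same block are at inner offsets. Sites of blocks before $t$ are more than $7w$ away. The site $u(t,l)$ is at the wire offset $4w+s_i-s_l$. By (K1),
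$$y(u)+k_0\,y(u)^+=\varepsilon^3\lambda\eta^t\,(Mx(t))_i, \tag{12}$$
which gives the claim.

*Case 3: $u$ is not a site.* Then $f(u)\le0$, so it suffices to show that each block contributes a nonnegative amount to the sum in (11). Fix a block $t$, and let $v=u-2w-4wt$. The block's sites are at distances $v-s_l$ from $u$. If none of these distances is a seed or wire, all the block's terms are nonnegative.

Otherwise, $v$ lies in $(2w,2.5w]$ or in $(3.75w,4.5w)$. Each $v-s_l$ then lies in $(w,5w)$, so the whole block precedes $u$. In the first range each distance is ordinary or a seed. In the second range each is ordinary or a wire. A non-ordinary distance $v-s_l$ gives, respectively,
$$v-2w=s_l+s_i\qquad\text{or}\qquad v-4w=s_l+s_i-s_{i'}.$$
In the second equation $i'\notin\{l,i\}$, since $u$ is not a site.

An integer has at most one base-4 expansion with digits in $\{-1,0,1,2\}$. Each expansion displayed above has at most two positive digits, and $l$ indexes one of them. Hence at most two sites of the block are at non-ordinary distances. Some site with $x_l(t)\ge\frac12$ is therefore at an ordinary distance. By (K2), the block contributes at least
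$$\lambda\eta^t\bigl(\tfrac12\cdot\tfrac12-2\cdot2\varepsilon\cdot2\bigr)>0. \qquad\square$$

**Proof of Theorem 5.1.** Take $\alpha=6w+s_o-1$, $\beta=16w$ and $\rho=\varepsilon^{-4}$. Then $u=d+1$ is the site $u(4n+1,o)$. By (12) and Lemma 5.2(b), $y(u)$ has sign $b_n$, and $|y(u)|\ge\lambda\eta^{4n+1}$. Since $\lambda\ge\varepsilon^2$ and $\eta\ge\varepsilon^4$, this is at least $\varepsilon^u$. Hence $|g(d)|\ge\varepsilon^{2u}$.

For $r\ge\rho u$, inequality (9) gives
$$|g(d)-g_r(d)|\le\bigl(3\varepsilon^{-3}e^{-1/(3\varepsilon)}\bigr)^u<\varepsilon^{2u},$$
where the last step uses $\varepsilon\le1/300$. So $g_r(d)$ has sign $b_n$. □

### 5.5 A single bandit is already intractable

**Corollary 5.5.**

*(a) There is a fixed bandit for which TEACH, with only the record and $r$ as input, is EXPTIME-complete. No multitape Turing machine solves it in $O(r^{1/4})$ steps, even on standard records with $0\le d\le r$.*

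*(b) There is a fixed bandit for which the following problem is undecidable. Given an arithmetic progression, does it contain a lead at whose standard records teaching is optimal for all large $r$?*

**Proof.** Let $S$ be a set of positive integers such that membership of $\ell$ can be decided in $O(\ell)$ steps. Build a machine that works in phases $\ell=1,2,\dots$. Phase $\ell$ lasts exactly $K\ell$ steps for a suitable constant $K$, timed by a unary counter on two spare stacks. During the phase, the machine decides whether $\ell\in S$. It prints $+1$ at the last step of the phase if so, and $-1$ at all other steps.

Apply Theorem 5.1. At the lead $d=\alpha+\beta Kn$, with $r\ge\rho(d+1)$, teaching is optimal exactly when $n=\ell(\ell+1)/2$ for some $\ell\in S$.

(a) By padding, we may take $S$ to be EXPTIME-complete. By interleaving it with a set from the time hierarchy theorem, we may also ensure that $S$ cannot be decided in $O(\sqrt\ell)$ steps. Membership of $\ell$ reduces in time polynomial in $\log\ell$ to an instance with $d\le r=O(\ell^2)$. Both claims follow.

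(b) Let $2^{e(\ell)}$ be the largest power of $2$ dividing $\ell(\ell+1)/2$. Put $\ell$ in $S$ if Turing machine number $e(\ell)$ halts on empty input within $\log_2\ell$ steps. Given $e$, consider the progression of leads $\alpha+\beta Kn$, where $n$ runs over the odd multiples of $2^e$.

If machine $e$ never halts, then Arm$_*$ is uniquely optimal at each of these leads for all large $r$. If it halts, then every sufficiently large odd multiple $\ell$ of $2^{e+1}$ lies in $S$, and gives a teaching lead in the progression. □

The lower bound in (a) is unconditional. For a fixed bandit, the dynamic program takes time polynomial in $r$, and in general this cannot be improved to $r^{o(1)}$.

## 6. RELATED WORK

The model is due to Stone and Kraus [15], and it is developed further in [14]. Barrett and Stone [3] extend it to discounted infinite horizons. Barrett et al. [2] add communication and give polynomial-time results when the possible teammates are known. We are not aware of an earlier hardness or universality result for the three-armed model. Chan et al. [6] and Peltola et al. [10] study other ways of helping a bandit learner, in which the helper controls the pulls or supplies the responses.

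The closest lower bounds concern richer systems. Papadimitriou and Tsitsiklis [9] prove PSPACE-hardness for restless bandits with many arms. Balaji et al. [1] prove that finding an optimal first action in a finite Markov decision process is EXPTIME-complete when the horizon is in binary. They too compute with piecewise linear maps inside a Bellman equation. Haase and Kiefer [8] study the probability of meeting a cost constraint. They obtain PSPACE-completeness for acyclic processes, starting from quantified subset sum, and EXPTIME-completeness in general. Piribauer and Baier [11] encode linear recurrences in differences of optimal values, to prove Positivity-hardness for one-counter processes [5] and related problems.

All of these reductions are free to design a graph of control states. Here no such graph is available: there is one binary choice, and the same two distributions are used at every step. Our constructions replace the graph. Section 4 uses unequal card probabilities and increasing effective prices to impose an order on independent draws. Section 5 uses ordinary offsets to suppress every unintended interaction. Solvency games [4] also lack control states. They concern the probability of ruin, and their optimal strategies need not become constant at large wealth.

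Two ingredients are borrowed. Lemma 4.1 combines Savitch's recursion [12] with the standard encoding of circuits by subset sums. Lemma 5.2 uses the stack encoding of Siegelmann and Sontag [13]. In addition, the idea of imitating a network by one neuron with a long memory is known from the study of neuronal recurrence equations; see [7] for background.

## 7. DISCUSSION AND CONCLUSION

We asked how the decision to teach depends on how far the learner has been misled. With three arms and finitely many possible payoffs, the dependence can encode any computation. Finding the exact optimal action takes polynomial time when both the horizon and the payoffs are in unary. It is PSPACE-complete when the horizon is in unary and the payoffs are in binary. It is EXPTIME-complete when the horizon is in binary, even for one fixed bandit. Thus exact cooperation can be intractable even when the teammate's rule is one line long and completely known.

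These results concern exact optimality. The advantages in our constructions are exponentially small, so they do not rule out good approximate teachers. The bandits of Section 5 also have a specially tuned price, $c=\mathbb EX/\mathbb EY$, at which teaching and waiting reduce the lead at the same average cost per unit.

Two questions remain open. First, our constructions give Arm$_1$ many possible payoffs, and we do not know how complicated the optimal policy can be for Bernoulli or Gaussian arms. Second, our records grow with the horizon. For a single fixed record, Theorem 3.2 realizes every finite pattern in $r$, but we do not know which infinite patterns occur.
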